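# Near-Necessity of Common Contraction for Held-Reference Certification from Random Binary Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tube-based reference governors allow the model to change at every prediction step, although the plant is constant. They therefore rely on a norm in which all data-consistent models contract, which in general is arbitrarily more demanding than stability of each model. This paper bounds that gap for a standard experiment. The plant is a stable, identifiable finite-lag recurrence with exact measurements and no prior coefficient restrictions. It starts at rest and is driven by $N$ samples of independent random signs, where $N$ exceeds a constant times the regressor dimension times a settling time. With high probability, if every model consistent with $\kappa$ times the disturbance bound is stable, then the models consistent with the bound itself share a quadratic Lyapunov function. For energy bounds, $\kappa=49$, whatever the order, damping, or conditioning of the plant. For amplitude bounds with $p$ outputs, at fixed confidence, $\kappa=O(\sqrt p\log N)$ for all disturbances and $\kappa=O(\sqrt{p\log N})$ for independent zero-mean disturbances. The latter order is optimal for each $p$ and all large $N$. With one more logarithmic factor, the same hypothesis bounds the unavoidable propagation loss in terms of the true disturbance margin and the amount of extrapolation beyond the record. For zero-mean periodic tests in steady state, no finite factor exists.

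## 1 Introduction

A reference governor accepts a reference when holding it forever is certified to be safe. The certificate is usually an invariant admissible set (Gilbert and Tan, 1991; Gilbert and Kolmanovsky, 1999). With uncertain coefficients, invariance is imposed for every candidate model (Casavola et al., 2000; Pluymers et al., 2005). Such a set also protects against a model that changes at every sample, a behavior that a constant plant cannot produce.

Nguyen (2026) isolates this issue for a data-driven reference governor. That work splits the conservatism of a prediction tube into an information loss, caused by the fixed models that fit the data, and a propagation loss, caused by the tube. Propagation dominates at the row and step reported in its benchmark. Its terminal certificate also needs a contraction condition that a stable plant may fail. This leaves a basic question open. How much of the loss is inherent in invariant certificates, and how much could an exact fixed-model analysis of the same record recover?

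The question extends beyond reference governors. Exact semidefinite tests decide whether all data-consistent models share a quadratic Lyapunov function, for input–state data (van Waarde, Camlibel, and Mesbahi, 2022; Bisoffi et al., 2022), input–output data (van Waarde, Eising, et al., 2022), and Frobenius noise bounds (Huang et al., 2026). Wang and Angeli (2026) build tubes that are invariant for a whole data-consistent family. Peregudin and Dinh (2026) relate the tolerated noise to the experiment and its duration. We know of no earlier plant-independent bound on what a common certificate sacrifices relative to stability of each consistent model.

Robust control theory suggests that no such bound should exist. Constant real perturbations are governed by the real stability radius (Qiu et al., 1995), which Bombois et al. (2001) apply to identified ellipsoids. Common quadratic Lyapunov functions are governed by the complex radius (Khargonekar et al., 1990). The ratio of the two radii is unbounded already in dimension two (Hinrichsen and Pritchard, 2005). Byers and Kressner (2004) obtain a constant real-to-complex ratio for first-order unstructured eigenvalue sensitivity. Mehl et al. (2017) give formulas for real radii of dissipative Hamiltonian systems.

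A data-consistent set is special, because the plant that it surrounds also generated it. Under a white test signal, the record measures coefficient errors in a metric for which the true output-history dynamics are nonexpansive. The underlying Gramian identity is classical, and it explains the stability of the least-squares models of Mullis and Roberts (1976). We show that it also converts any complex destabilizing perturbation into a real constant one of comparable size. The contributions are as follows.

1. **A converse to the contraction condition.** For sufficiently long random binary records, stability of each consistent model at an inflated disturbance bound implies common quadratic contraction at the original bound (Theorem 5). The inflation is an absolute constant for energy bounds. For amplitude bounds, it is $\sqrt p$ times a logarithmic factor.

2. **A bound on unavoidable propagation loss.** We identify the smallest envelope attainable by tubes with the restart property. If the fixed-model certificate is nonempty at an inflated bound, this envelope is controlled by the true-model envelope and the amount of extrapolation (Theorem 6).

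3. **Optimality and limits.** The order $\sqrt{p\log N}$ for independent zero-mean disturbances is attained, even if arbitrary contracting norms are allowed (Theorem 7). Persistent excitation alone gives no finite factor (Proposition 8).

The results concern held-reference certificates with a model set that stays fixed online. They assume exact measurements, identifiable coefficients, and no prior coefficient restrictions. They do not cover governors that learn during operation, and the constants are not optimized.

Section 2 defines the experiment and the certificates. Section 3 proves the converse and the margin bound. Section 4 gives the lower bounds.

## 2 Problem setup

### Notation

The symbols $\|\cdot\|_2$, $\|\cdot\|_{\mathrm F}$, and $\|\cdot\|_{\max}$ denote the spectral, Frobenius, and entrywise maximum matrix norms. A matrix is Schur if its eigenvalues lie in the open unit disk. The letters $C,C_0,C_1,c_0$ denote positive absolute constants.

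### 2.1 System and prior knowledge

Let the lag $\ell$ be known, and put $L=\ell-1$, $n=p\ell$, and $d=(p+m)\ell$. The output $y_k\in\mathbb R^p$ and applied reference $v_k\in\mathbb R^m$ obey

$$
y_{k+1}=\sum_{j=0}^{L}F_jy_{k-j}+\sum_{j=0}^{L}G_jv_{k-j}+w_k=\Theta\phi_k+w_k. \tag{1}
$$

Here $\phi_k=\operatorname{col}(z_k,u_k)$, with $z_k=\operatorname{col}(y_k,\dots,y_{k-L})$ and $u_k=\operatorname{col}(v_k,\dots,v_{k-L})$. Every matrix $M=[F_M\ \ G_M]\in\mathbb R^{p\times d}$ is a candidate model, with dynamics

$$
z_{k+1}=A_Mz_k+E(G_Mu_k+w_k),\qquad A_M=S+EF_M,
$$

where $S$ is the block down-shift and $E=\operatorname{col}(I_p,0)$. The true matrix $A=A_\Theta$ is Schur.

Define $Z_0=0$ and $Z_{t+1}=AZ_t+EG_t$ for $0\le t\le L$, and put $B=Z_\ell$. The disturbance-free response from rest is

$$
z_k=Ku_k+\sum_{t\ge0}A^tBv_{k-\ell-t},\qquad K=[Z_0\ \cdots\ Z_L]. \tag{2}
$$

We assume that

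$$
X=\sum_{t\ge0}A^tBB^\top(A^\top)^t\succ0 .
$$

By (2), this says that disturbance-free regressors span $\mathbb R^d$, so that $\Theta$ is identifiable. No bound on the conditioning of $X$ is assumed.

### 2.2 Available data and measurements

The plant starts at rest: $z_0=0$, and $v_k=0$, $w_k=0$ for $k<0$. The entries of $v_0,\dots,v_{N-1}$ are independent uniform random signs. Other test amplitudes are covered by rescaling the $G_j$. Unless stated otherwise, the offline disturbance is arbitrary and may depend on the entire test signal.

With $Y=[y_1\ \cdots\ y_N]$ and $\Phi=[\phi_0\ \cdots\ \phi_{N-1}]$, the models consistent with an amplitude bound or an energy bound $r>0$ form the sets

$$
\mathcal P(r)=\{M:\|Y-M\Phi\|_{\max}\le r\},\qquad
\mathcal Q(r)=\{M:\|Y-M\Phi\|_{\mathrm F}\le r\sqrt N\}.
$$

A model set is *stable* if each of its matrices $A_M$ is Schur. It is *contractive* if $\sup_M\|A_M\|<1$ in some induced norm. It is *quadratically contractive* if that norm can be chosen to come from an inner product.

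### 2.3 Constraints and objective

The constraints are $Hy_k\le h$ and $v_k\in\mathcal V$, where $\{y:Hy\le h\}$ and $\mathcal V$ are compact. A history $\xi$ consists of $z_k$ and the previous $L$ references.

Fix $\xi$, hold a reference $v$, and allow future disturbances with $\|w_t\|_\infty\le r$. Take the supremum of $H_iy$ at prediction step $j$ over one of three classes of rollouts:

- the true model, giving $b^{\rm true}_{i,j}(r)$;
- any one fixed model in $\mathcal P(r)$, giving $b^{\rm data}_{i,j}(r)$;
- any sequence of models in $\mathcal P(r)$, giving $b^{\rm var}_{i,j}(r)$.

The first two envelopes are those of Nguyen (2026). Let $\mathcal S^{\rm fix}(r)$ consist of the pairs $(\xi,v)$ with $v\in\mathcal V$ and $b^{\rm data}_{i,j}(r)\le h_i$ for all $i,j$. Define $\mathcal S^{\rm inv}(r)$ in the same way from $b^{\rm var}$. Every held-reference certificate that is sound for all consistent models is contained in $\mathcal S^{\rm fix}(r)$.

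**Proposition 1 (Best possible certificates).**

1. *Tubes.* Suppose that sets $\mathcal Z_j(\xi,v)$ satisfy $\xi\in\mathcal Z_0(\xi,v)$ and the restart inclusion $\mathcal Z_j(\xi^+,v)\subseteq\mathcal Z_{j+1}(\xi,v)$ for every successor $\xi^+$ under $M\in\mathcal P(r)$ and $\|w\|_\infty\le r$. Then their row envelopes are at least $b^{\rm var}_{i,j}(r)$, and one such family gives equality.
2. *Invariance.* The set $\mathcal S^{\rm inv}(r)$ is closed. It is the largest set of pairs that satisfies the constraints and is invariant under these successors.
3. *Stability.* If $\mathcal S^{\rm fix}(r)\ne\emptyset$, then $\mathcal P(r)$ is stable.

*Proof.* *Tubes.* Along a varying-model rollout,
$$\xi_j\in\mathcal Z_0(\xi_j,v)\subseteq\mathcal Z_1(\xi_{j-1},v)\subseteq\dots\subseteq\mathcal Z_j(\xi_0,v).$$
The varying-model reachable sets themselves have both required properties.

*Invariance.* The set is an intersection of closed half-spaces with $\{v\in\mathcal V\}$. A rollout from a successor is the tail of a rollout from the original pair, which gives invariance. Any safe invariant set keeps all varying-model rollouts safe, which gives maximality.

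*Stability.* Fix $M\in\mathcal P(r)$ and an admissible pair. Subtracting the disturbance-free rollout shows that $\sum_{t<j}A_M^tEw_t$ is bounded over all $j$ and all $\|w_t\|_\infty\le r$. Hence $A_M^tE\to0$. The pair $(A_M,E)$ is controllable because $(S,E)$ is. Thus $A_M^t\to0$. ∎

The difference $b^{\rm var}-b^{\rm data}$ is therefore the propagation loss that no restartable tube can remove. The segment governor of Nguyen (2026) is recursively feasible and safe on $\mathcal S^{\rm inv}(r)$, since that argument uses only closedness, invariance, and the constraints. Our objective is to compare this set with $\mathcal S^{\rm fix}$.

## 3 Contraction and Constraint Certification

### 3.1 Normalized output histories

Put $\bar A=X^{-1/2}AX^{1/2}$, $\bar B=X^{-1/2}B$, and $\bar E=X^{-1/2}E$. The Lyapunov equation for $X$ gives

$$
\bar A\bar A^\top+\bar B\bar B^\top=I,\qquad\text{so}\qquad\|\bar A\|_2\le1. \tag{3}
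$$

Choose an integer settling time $\tau\ge\ell$ with $\|\bar A^\tau\|_2\le1/2$, and define

$$
\gamma=\max_{|\lambda|=1}\|(\lambda I-\bar A)^{-1}\bar E\|_2,\qquad J=2+\lceil\log_2\tau\rceil .
$$

By Parseval's identity, $\gamma$ is the energy gain from the disturbance to the normalized output history.

**Proposition 2 (Settling time and peak gain).**

1. *Settling time.* If $\varrho$ is the spectral radius of $A$, one may take
$$\tau=\Bigl\lceil\frac{2}{1-\varrho}\ln\frac{8\cdot3^n}{1-\varrho}\Bigr\rceil .$$
2. *Peak gain.* If $\|d_t\|_2\le1$ for all $t$, then $\bigl\|\sum_{t\ge0}\bar A^t\bar Ed_t\bigr\|_2\le J\gamma$.

*Proof.* *Settling time.* We use a standard functional-calculus argument, as in Nikolski (2006). Let $\mathfrak B$ be the Blaschke product whose zeros are the $n$ eigenvalues of $\bar A$, so that $\mathfrak B(\bar A)=0$. On the circle $|\lambda|=(1+\varrho)/2$, each factor has modulus at least $1/(2+\varrho)\ge1/3$.

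The function $\zeta\mapsto(1-\mathfrak B(\zeta)/\mathfrak B(\lambda))/(\lambda-\zeta)$ is analytic on the closed unit disk and maps $\bar A$ to $(\lambda I-\bar A)^{-1}$. By (3) and von Neumann's inequality, this resolvent has norm at most $4\cdot3^n/(1-\varrho)$. Cauchy's formula gives
$$\|\bar A^k\|_2\le\frac{4\cdot3^n}{1-\varrho}\,e^{-k(1-\varrho)/2}.$$
The stated $\tau$ makes this at most $1/2$, and it is at least $n\ge\ell$.

*Peak gain.* A vector $f=\sum_{t<s}\bar A^t\bar Ed'_t$ with $\|d'_t\|_2\le1$ is reached from zero with input energy at most $s$. Under zero subsequent input, the states $f,\bar Af,\dots,\bar A^{s-1}f$ have total energy at most $\gamma^2s$. Their norms are nonincreasing by (3), so $\|\bar A^{s-1}f\|_2\le\gamma$.

The indices $s-1\le t\le2s-2$ therefore contribute at most $\gamma$ to the sum. Apply this with $s=2^j$ for $0\le j<J-2$. Split the remaining indices into consecutive blocks of length $s=2^{J-2}\ge\tau$. The $i$th such block, $i\ge0$, carries an extra factor $\bar A^{is}$ and contributes at most $2^{-i}\gamma$. The total is at most $(J-2)\gamma+2\gamma$. ∎

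The peak-to-energy gain ratio of a general stable system can grow with its order (Boyd and Doyle, 1987). Here (3) limits it to the logarithm of the settling time.

### 3.2 A constant destabilizing model

A complex perturbation of size $1/\gamma$ destabilizes $\bar A$ through $\bar E$. The next result, which is the main step, supplies a real one of the same order.

**Proposition 3 (Real destabilization).** There are $a\in\mathbb R^p$ and $c\in\mathbb R^n$, with $\|a\|_2=1$ and $\|c\|_2\le8/\gamma$, such that $\bar A+\bar Eac^\top$ is not Schur.

*Proof.* *Reduction to one input.* Choose $\lambda$ attaining $\gamma$. Splitting a maximizing singular vector into real and imaginary parts gives a real unit vector $a$ with $\|(\lambda I-\bar A)^{-1}\bar Ea\|_2\ge\gamma/\sqrt2$. Put $b=8\bar Ea/\gamma$ and $g(\zeta)=(\zeta I-\bar A)^{-1}b$. Then

$$
\|g(\lambda)\|_2^2\ge32. \tag{4}
$$

Suppose, for a contradiction, that $\bar A+b\tilde c^\top$ is Schur for every real $\tilde c$ with $\|\tilde c\|_2\le1$. Since $\det(\zeta I-\bar A-b\tilde c^\top)=\det(\zeta I-\bar A)(1-\tilde c^\top g(\zeta))$, we have

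$$
\tilde c^\top g(\zeta)\ne1\qquad\text{for }\|\tilde c\|_2\le1,\ |\zeta|\ge1. \tag{5}
$$

For real $\zeta$, this gives $\|g(\zeta)\|_2<1$, because otherwise $\tilde c=g(\zeta)/\|g(\zeta)\|_2^2$ violates (5). In particular, $\lambda\ne\pm1$. After conjugation, and after replacing $(\bar A,b,\lambda)$ by its negative if needed, we may assume $\lambda=e^{\mathrm i\omega}$ with $0<\omega\le\pi/2$.

Write $g(\lambda)=g_1+\mathrm ig_2$ and $g_1=f-tg_2$, with $t\in\mathbb R$ and $f\perp g_2$. Then $\|f\|_2<1$, because otherwise $\tilde c=f/\|f\|_2^2$ violates (5).

*Comparison with a real point.* Set

$$
s=1+2\sin\tfrac\omega2,\qquad
\sigma=\frac{s-\cos\omega}{\sin\omega}=\frac{1+\sin(\omega/2)}{\cos(\omega/2)}\le1+\sqrt2 .
$$

Let $g_0=g(s)$, so that $\|g_0\|_2<1$, and let $U=\sin\omega\,(sI-\bar A)^{-1}$. The resolvent identity reads $g(\lambda)-g_0=(\sigma-\mathrm i)Ug(\lambda)$. Multiplying by $\sigma+\mathrm i$ and separating real and imaginary parts gives

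$$
(1+\sigma^2)Ug_1=\sigma(g_1-g_0)-g_2,\qquad(1+\sigma^2)Ug_2=g_1-g_0+\sigma g_2 .
$$

Adding $t$ times the second equation to the first yields

$$
(1+\sigma^2)Uf=(\sigma+t)(f-g_0)-(1+t^2)g_2 .
$$

Let $V=I-2(s-1)(sI-\bar A)^{-1}$. Because $(1+\sigma^2)\sin\omega=2\sigma(s-1)$, we have $(1+\sigma^2)U=\sigma(I-V)$. Hence

$$
(1+t^2)g_2=tf+\sigma Vf-(\sigma+t)g_0. \tag{6}
$$

*Use of nonexpansiveness.* Put $x=(sI-\bar A)^{-1}f$. Then $f=(I-\bar A)x+(s-1)x$ and $Vf=(I-\bar A)x-(s-1)x$. By (3),

$$
\|f\|_2^2-\|Vf\|_2^2=4(s-1)\,x^\top(I-\bar A)x\ge0 .
$$

Equation (6) and the Cauchy–Schwarz inequality now give
$$(1+t^2)\|g_2\|_2\le2(\sigma+|t|)\le2\sqrt{(1+\sigma^2)(1+t^2)}.$$
Therefore

$$
\|g(\lambda)\|_2^2=(1+t^2)\|g_2\|_2^2+\|f\|_2^2\le4(1+\sigma^2)+1\le17+8\sqrt2<32,
$$

which contradicts (4). So some $\tilde c$ destabilizes, and $c=8\tilde c/\gamma$ has the stated properties. ∎

Fix these vectors $a$ and $c$. They depend only on the plant.

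### 3.3 Data-consistent uncertainty

Separate the effects of the test signal and the offline disturbance by defining

$$
x_k=\sum_{t\ge0}\bar A^t\bar Bv_{k-\ell-t},\qquad
e_k=\sum_{t\ge0}\bar A^t\bar Ew_{k-1-t},\qquad
\psi_k=\operatorname{col}(x_k,u_k),
$$

and let $\Psi=[\psi_0\ \cdots\ \psi_{N-1}]$. By (2),

$$
\phi_k=T\operatorname{col}(x_k+e_k,u_k),\qquad T=\begin{bmatrix}X^{1/2}&K\\0&I\end{bmatrix}.
$$

Parameterize the models by $D_M=(M-\Theta)T=[D_M^z\ \ D_M^u]$. Then

$$
X^{-1/2}A_MX^{1/2}=\bar A+\bar ED_M^z,\qquad
y_{k+1}-M\phi_k=w_k-D_M\psi_k-D_M^ze_k. \tag{7}
$$

Let $M_*$ be the model with $D_{M_*}=[ac^\top\ \ 0]$. By Proposition 3, $A_{M_*}$ is not Schur. Its residual is

$$
y_{k+1}-M_*\phi_k=w_k-a\,c^\top x_k-a\,c^\top e_k. \tag{8}
$$

For the rest of Section 3, fix $\delta\in(0,1)$, put $\Lambda=\sqrt{2\ln(4N/\delta)}$, and assume

$$
N\ge C_0\,\tau\,\bigl(d+\ln(4/\delta)\bigr), \tag{9}
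$$

where $C_0$ is a sufficiently large absolute constant. By Proposition 2, this length can be chosen from the dimensions and the spectral radius alone.

**Proposition 4 (Size of the model set).** There is an event $\mathcal E$ of probability at least $1-\delta$, determined by the test signal, on which the following statements hold.

1. *Excitation.* All singular values of $\Psi/\sqrt N$ lie in $[3/4,5/4]$, and $|c^\top x_k|\le8\Lambda/\gamma$ for all $k<N$.
2. *Contraction.* If $\sum_{k<N}\|w_k\|_2^2\le Nr^2$ and $4\gamma r<1$, then $\{M:\|Y-M\Phi\|_2\le r\sqrt N\}$ is quadratically contractive.
3. *Row bounds.* If $\|w_k\|_\infty\le\bar w$ and $4\sqrt p\,\gamma\bar w<1$, each row of $D_M$ has Euclidean norm at most $4\bar w$ for $M\in\mathcal P(\bar w)$. On a disturbance-free record, each row has norm at most $4r/3$ for $M\in\mathcal P(r)$ and any $r$.

*Proof.* *Excitation.* For a unit vector $\alpha=\operatorname{col}(\alpha_1,\alpha_2)$, write $\alpha^\top\psi_k=\sum_{t\ge0}f_tv_{k-t}$, where $[f_0\ \cdots\ f_L]=\alpha_2^\top$ and $f_{\ell+t}=\alpha_1^\top\bar A^t\bar B$. By (3),

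$$
\sum_{t\ge0}\|f_t\|_2^2=1,\qquad\sum_{t\ge\ell+i\tau}\|f_t\|_2^2=\|\alpha_1^\top\bar A^{i\tau}\|_2^2\le4^{-i}.
$$

Let $\mathsf T_\alpha$ be the matrix mapping the test signal to $\Psi^\top\alpha$. Summing over blocks of length at most $\tau$ gives

$$
\|\mathsf T_\alpha\|_2\le\sum_t\|f_t\|_2\le3\sqrt\tau,\qquad N-3\tau\le\|\mathsf T_\alpha\|_{\mathrm F}^2\le N .
$$

For a fixed matrix $\mathsf T$ and a vector $\epsilon$ of independent random signs, Rudelson and Vershynin (2013, Theorem 2.1) prove
$$\Pr\bigl\{\bigl|\|\mathsf T\epsilon\|_2-\|\mathsf T\|_{\mathrm F}\bigr|>t\bigr\}\le2\exp\bigl(-t^2/(C\|\mathsf T\|_2^2)\bigr).$$
Use $t=\sqrt N/20$ at each point of a $1/4$-net of the unit sphere with at most $9^d$ points. By (9), with probability at least $1-\delta/2$, every net point satisfies $|\alpha^\top(\Psi\Psi^\top/N-I)\alpha|\le1/5$. The norm of a symmetric matrix is at most twice the maximum of its absolute quadratic form on such a net. Thus $\|\Psi\Psi^\top/N-I\|_2\le2/5$, which gives the singular-value bounds.

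Each $c^\top x_k$ is a sum of independent signs whose coefficient vector has norm at most $\|c\|_2\le8/\gamma$. Hoeffding's inequality and a union bound give the second assertion, with failure probability at most $2Ne^{-\Lambda^2/2}=\delta/2$.

*Contraction.* The energy gain gives $\sum_{k<N}\|e_k\|_2^2\le\gamma^2Nr^2<N/16$. Hence $T^{-1}\Phi$ has smallest singular value at least $\sqrt N/2$. A model in the stated set satisfies $\|D_MT^{-1}\Phi\|_2\le2r\sqrt N$, and so $\|D_M\|_2\le4r$.

Since $4r\gamma<1$, the bounded real lemma supplies $\Pi\succ0$ and $\varepsilon>0$ such that

$$
(\bar Ax+\bar Ef)^\top\Pi(\bar Ax+\bar Ef)\le(1-\varepsilon)x^\top\Pi x+\|f\|_2^2-16r^2\|x\|_2^2
$$

for all $x,f$. Substituting $f=D_M^zx$ and using (7) proves quadratic contraction.

*Row bounds.* With $r=\sqrt p\,\bar w$, the preceding singular-value bound applies. Each row of $D_MT^{-1}\Phi$ has norm at most $2\bar w\sqrt N$, which gives the first claim. On a disturbance-free record, each row of $D_M\Psi$ has norm at most $r\sqrt N$, and item 1 gives the second. ∎

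### 3.4 Necessity of common contraction

The single number $\gamma$ now controls both properties. Contraction holds for disturbance bounds below a multiple of $1/\gamma$, while the unstable model $M_*$ becomes consistent above another multiple.

**Theorem 5 (Fixed-model stability implies common contraction).** Assume the plant and experiment of Section 2 and the length condition (9).

1. *Energy bounds.* On $\mathcal E$, for every $r>0$ and every offline disturbance with $\sum_{k<N}\|w_k\|_2^2\le Nr^2$,
$$\mathcal Q(49r)\text{ stable}\ \Longrightarrow\ \mathcal Q(r)\text{ quadratically contractive}.$$
2. *Amplitude bounds.* On $\mathcal E$, for every $\bar w>0$ and every offline disturbance with $\|w_k\|_\infty\le\bar w$,
$$\mathcal P(\kappa\bar w)\text{ stable}\ \Longrightarrow\ \mathcal P(\bar w)\text{ quadratically contractive}, \tag{10}$$
where $\kappa=1+8\sqrt p\,(J+4\Lambda)$.
3. *Independent disturbances.* Suppose that the entries of the offline disturbance are independent, have mean zero, and are bounded by $\bar w$. Then, with probability at least $1-2\delta$, (10) holds with $\kappa=41\sqrt p\,\Lambda$. This includes the disturbance-free record.

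*Proof.* *Energy bounds.* If $4\gamma r<1$, Proposition 4 gives contraction. Otherwise, (8), the singular-value bound, and the energy gain give

$$
\frac{\|Y-M_*\Phi\|_{\mathrm F}}{\sqrt N}\le r+\frac8\gamma\cdot\frac54+\frac8\gamma\cdot\gamma r\le49r .
$$

Then $M_*\in\mathcal Q(49r)$, and this set is not stable.

*Amplitude bounds.* If $4\sqrt p\,\gamma\bar w<1$, apply Proposition 4 with $r=\sqrt p\,\bar w$, noting that $\mathcal P(\bar w)\subseteq\mathcal Q(r)$. For any $\bar w$, Proposition 2 gives $\|e_k\|_2\le J\gamma\sqrt p\,\bar w$. Thus (8) yields

$$
\|Y-M_*\Phi\|_{\max}\le(1+8\sqrt p\,J)\bar w+\frac{8\Lambda}{\gamma}. \tag{11}
$$

If $4\sqrt p\,\gamma\bar w\ge1$, the last term is at most $32\sqrt p\,\Lambda\bar w$, so $M_*\in\mathcal P(\kappa\bar w)$.

*Independent disturbances.* Parseval's identity gives $\sum_t\|c^\top\bar A^t\bar E\|_2^2\le\gamma^2\|c\|_2^2\le64$. By Hoeffding's inequality, $|c^\top e_k|\le8\Lambda\bar w$ for all $k<N$, with probability at least $1-\delta/2$. This replaces $8\sqrt p\,J$ by $8\Lambda$ in (11). Finally, $1+8\Lambda+32\sqrt p\,\Lambda\le41\sqrt p\,\Lambda$. ∎

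By Proposition 1, the hypothesis in (10) holds as soon as any sound held-reference certificate accepts a single pair at the bound $\kappa\bar w$. Parameter-dependent Lyapunov functions and exact fixed-model optimization can therefore enlarge the range of certifiable disturbance bounds by at most the factor $\kappa$.

The contracting norm can be found without knowing the plant. The set in Proposition 4, item 2, is a matrix ellipsoid computed from the data. Finding a common quadratic Lyapunov function for such a set is a semidefinite feasibility problem (van Waarde, Eising, et al., 2022).

### 3.5 Constraint margins

Nguyen (2026) measures extrapolation by $\chi_{\rm d}(\phi)=\min\{\|\beta\|_1:\Phi\beta=\phi\}$. Let $\phi_j^0$ be the regressors of the disturbance-free true rollout from $(\xi,v)$, and define

$$
\chi(\xi,v)=\sup_{j\ge0}\chi_{\rm d}(\phi_j^0).
$$

Thus $\chi\le1$ means that this rollout stays in the symmetric convex hull of the recorded regressors.

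**Theorem 6 (Unavoidable propagation loss).** Assume the setting of Theorem 5, item 2. For $\theta\in(0,1)$, let $\kappa_\theta=1+8\sqrt p\,J(1+4\Lambda/\theta)$.

1. *Envelopes.* If $\mathcal P(\kappa_\theta\bar w)$ is stable, then for every pair $(\xi,v)$, row $i$, and step $j$,
$$
b^{\rm true}_{i,j}(\bar w)\le b^{\rm data}_{i,j}(\bar w)\le b^{\rm var}_{i,j}(\bar w)\le b^{\rm true}_{i,j}\!\left(\frac{1+2\chi(\xi,v)}{1-\theta}\,\bar w\right).
$$
2. *Admissible sets.* With $\kappa=\kappa_{1/2}$, and with no stability hypothesis on the model set,
$$
\bigl\{(\xi,v)\in\mathcal S^{\rm fix}(\kappa\bar w):\chi(\xi,v)\le\tfrac{\kappa-2}{4}\bigr\}\subseteq\mathcal S^{\rm inv}(\bar w)\subseteq\mathcal S^{\rm fix}(\bar w).
$$

*Proof.* *Envelopes.* The first two inequalities follow from $\Theta\in\mathcal P(\bar w)$ and the definitions. Stability excludes $M_*$ from $\mathcal P(\kappa_\theta\bar w)$. By (11), this forces

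$$
4\sqrt p\,J\gamma\bar w<\theta. \tag{12}
$$

Consider a rollout with models $M_j\in\mathcal P(\bar w)$ and future disturbances $w_j$. Write the deviation of its output history from the disturbance-free true rollout as $X^{1/2}\eta_j$. It is a rollout of the true model with effective disturbance

$$
d_j=w_j+(M_j-\Theta)\phi_j^0+D^z_{M_j}\eta_j,\qquad\eta_{j+1}=\bar A\eta_j+\bar Ed_j,\quad\eta_0=0 .
$$

Since $\|(M_j-\Theta)\Phi\|_{\max}\le2\bar w$, the second term of $d_j$ has infinity norm at most $2\bar w\chi$. By Propositions 2 and 4, the third has infinity norm at most $4\bar wJ\gamma\sqrt p\max_{t<j}\|d_t\|_\infty$. With (12),

$$
\|d_j\|_\infty\le(1+2\chi)\bar w+\theta\max_{t<j}\|d_t\|_\infty .
$$

Induction gives $\|d_j\|_\infty\le(1+2\chi)\bar w/(1-\theta)$, which proves the last inequality.

*Admissible sets.* Take a pair in the left-hand set. Proposition 1 shows that $\mathcal P(\kappa\bar w)$ is stable. Since $2+4\chi\le\kappa$, item 1 gives
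$$b^{\rm var}_{i,j}(\bar w)\le b^{\rm true}_{i,j}(\kappa\bar w)\le b^{\rm data}_{i,j}(\kappa\bar w)\le h_i.$$
The second inclusion follows from $b^{\rm data}\le b^{\rm var}$. ∎

Under item 1, the information loss and the unavoidable propagation loss together are at most $(2\chi+\theta)/(1-\theta)$ times the true disturbance margin of the same row and step.

## 4 Limits of the comparison

### 4.1 Optimal order for amplitude bounds

**Theorem 7 (Matching lower bound).** For each $p$ and all sufficiently large $N$, there are a plant with $m=p$ satisfying Section 2 and (9) with $\delta=1/N$, and a bound $\bar w>0$, with the following property. With probability tending to one as $N\to\infty$, on the disturbance-free record,

$$
\mathcal P\bigl(c_0\sqrt{p\ln N}\,\bar w\bigr)\text{ is stable, but }\mathcal P(\bar w)\text{ is not contractive in any norm.}
$$

*Proof.* Put $P=\lfloor\frac18\log_2N\rfloor$ and $\ell=2P$. Take $N$ large enough that $P\ge p^3$.

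*Chirp coefficients.* Define $P$-periodic rows $g_t\in\mathbb R^{1\times p}$ by

$$
g_{t,j}=\cos\bigl(2\pi\varphi_j(t)\bigr),\qquad\varphi_j(t)=\frac{jt+t^2/(2P)}{8p},\qquad0\le t<P,\quad1\le j\le p .
$$

We use two estimates for $\sum e^{2\pi\mathrm if(t)}$ over an interval of length at most $P$ (Graham and Kolesnik, 1991, Theorems 2.1 and 2.2). If $f'$ is monotone and stays at distance at least $\mu$ from the integers, the modulus is at most $C/\mu$. If $|f''|=\mu$ is constant, it is at most $C(P\mu^{1/2}+\mu^{-1/2})$.

For real $\nu$, the derivatives of the $2p$ phases $\nu t\pm\varphi_j(t)$ range over intervals of length $1/(8p)$ with disjoint interiors modulo one. At most four of these intervals come within distance less than $1/(8p)$ of an integer. Those phases contribute at most $C\sqrt{pP}$ each, and the others at most $Cp$ each. Splitting a sum at $t=P$ and using $p^2\le\sqrt{pP}$, we obtain

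$$
\Bigl\|\sum_{t=0}^{s}g_te^{2\pi\mathrm i\nu t}\Bigr\|_1\le\rho:=C_1\sqrt{pP}\qquad(0\le s\le L), \tag{13}
$$

with $C_1\ge1$. The inequality $|\cos x|\ge(1+\cos2x)/2$ and the second estimate also give, for large $N$,

$$
\sum_{t<P}\|g_t\|_1\ge\frac{pP}{2}-Cp\sqrt{pP}\ge\frac{pP}{4}. \tag{14}
$$

*Plant.* Let $\eta=1/(2\sqrt d)$. Let $\Omega$ be the block lower-triangular Toeplitz matrix with $p\times p$ blocks $\Omega_0,\dots,\Omega_L$, defined as follows. The first row of $\Omega_t$ is $g_t$. The other rows of $\Omega_0$ are those of $\eta I_p$, and the other rows of $\Omega_t$ vanish for $t\ge1$. Since $g_0=(1,\dots,1)$, the matrix $\Omega$ is invertible, and its inverse has the same Toeplitz structure.

Set all $F_j=0$, and let $\operatorname{col}(G_L,\dots,G_0)$ be the first block column of $\Omega^{-1}$. Then $A=S$ and $[B\ \ AB\ \cdots\ A^LB]=\Omega^{-1}$. Consequently $X\succ0$, we may take $\tau=\ell$, and (9) holds for large $N$. By (2), $z_k=\Omega^{-1}u_{k-\ell}+Ku_k$.

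Every model is described by a freely chosen matrix $R=[R_1\ \ R_2]$ through

$$
F_M=R_1\Omega,\qquad(M-\Theta)\phi_k=R\zeta_k,\qquad\zeta_k=\operatorname{col}(u_{k-\ell},u_k).
$$

The vector $\psi_k$ is a fixed orthogonal transform of $\zeta_k$. On $\mathcal E$, each row $f$ of $R$ therefore satisfies $\|f\|_2\le4r/3$ when $M\in\mathcal P(r)$.

*Coverage of sign patterns.* Let $I$ index the $\ell$ coordinates of $u_{k-\ell}$ that belong to the first reference channel. At the $N'=\lfloor N/(2\ell)\rfloor$ times $k=2\ell-1,4\ell-1,\dots$, the vectors $\zeta_k$ are independent and uniform on $\{\pm1\}^d$. For $\epsilon\in\{\pm1\}^I$, sum over these times to define

$$
m_\epsilon=\frac{2^\ell}{N'}\sum_k\mathbf 1[(\zeta_k)_I=\epsilon]\,\zeta_k .
$$

Its mean is the extension $\tilde\epsilon$ of $\epsilon$ by zeros, and $\mathbb E\|m_\epsilon-\tilde\epsilon\|_2^2\le2^\ell d/N'$. Hence $\|m_\epsilon-\tilde\epsilon\|_2\le1$ for all $\epsilon$, except with probability $4^\ell d/N'$. This probability tends to zero because $4^\ell\le\sqrt N$.

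The total weight in $m_\epsilon$ equals the modulus of any of its $I$-coordinates, so it is then at most $2$. Choosing $\epsilon$ as the sign pattern of $f_I$ gives, for $M\in\mathcal P(r)$,

$$
\|f_I\|_1\le|fm_\epsilon|+\|f\|_2\le2r+\tfrac43r\le4r .
$$

*Fixed models are stable.* Suppose that $M\in\mathcal P(r)$ and that $A_M$ has an eigenvalue $\lambda$ with $|\lambda|\ge1$. The eigenvector has the form $z=\operatorname{col}(y,\lambda^{-1}y,\dots,\lambda^{-L}y)$, where $y\ne0$ and $\lambda y=R_1\Omega z$.

The $I$-coordinates of $\Omega z$ are $\sum_{t=0}^sg_{s-t}\lambda^{-t}y$ for $0\le s\le L$. By (13) and the maximum principle in $1/\lambda$, each has modulus at most $\rho\|y\|_\infty$. The other coordinates have modulus at most $\eta\|y\|_\infty$. Therefore

$$
1\le4r\rho+\tfrac43r\eta\sqrt d\le5r\rho .
$$

Thus $\mathcal P(r)$ is stable whenever $r<1/(5\rho)$.

*Varying models sustain an oscillation.* Set $\bar w=4/(pP)$. Let $y^\circ_k\in\{\pm1\}^p$ be a $P$-periodic sequence with $g_ky_k^\circ=\|g_k\|_1$, and let $z_k^\circ$ be its output history. Given $k$, choose $s\in\{P,\dots,2P-1\}$ with $s\equiv k\pmod P$. The $I$-coordinate of $\Omega z_k^\circ$ in block $s$ equals $\sum_{t=0}^s\|g_t\|_1$, which is at least $1/\bar w$ by (14).

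Let $R$ have a single nonzero column, at that coordinate, equal to $y_{k+1}^\circ/\sum_{t=0}^s\|g_t\|_1$. The corresponding model $M_k$ lies in $\mathcal P(\bar w)$ and satisfies $A_{M_k}z_k^\circ=z_{k+1}^\circ$. This nonzero periodic solution rules out contraction in every norm.

Finally, $1/(5\rho\bar w)=\sqrt{pP}/(20C_1)$, which exceeds $c_0\sqrt{p\ln N}$ for a suitable $c_0$. ∎

Theorems 5 and 7 determine the order of the worst-case factor for independent zero-mean disturbances. For adversarial amplitude-bounded disturbances, they leave a gap of order $\sqrt{\log N}$.

### 4.2 Periodic test signals

Full row rank and a long record do not suffice for Theorem 5.

**Proposition 8 (Unbounded gap).** Fix a zero-mean periodic scalar test signal with at least two frequencies in $(0,\pi)$. Consider disturbance-free records in periodic steady state that contain at least one period. For every $\kappa\ge1$, there are a stable plant with $p=m=1$, $\ell=2$, and a bound $\bar w>0$ such that $\Phi$ has full row rank, $\mathcal P(\kappa\bar w)$ is stable, and $\mathcal P(\bar w)$ is not contractive.

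*Proof.* *Model sets.* For $0<\omega<\zeta\le1$ with $\omega$ small, consider

$$
y_{k+1}=(2-2\zeta\omega-\omega^2)y_k-(1-2\zeta\omega)y_{k-1}+v_k .
$$

As $\omega\to0$, the frequency response converges to $\lambda/(\lambda-1)^2$ at the test frequencies, uniformly in $\zeta$. A linear relation among the limiting regressors would make the polynomial

$$
(\alpha_0\lambda+\alpha_1)\lambda+(\beta_0\lambda+\beta_1)(\lambda-1)^2
$$

vanish at four distinct points. It would then vanish identically, which forces all four coefficients to be zero. The limiting regressor matrix thus has full row rank. Hence there are $0<r_1\le r_2$, depending only on the test signal, such that for small $\omega$,

$$
\{M:\|M-\Theta\|_{\max}\le r_1r\}\subseteq\mathcal P(r)\subseteq\{M:\|M-\Theta\|_{\max}\le r_2r\}.
$$

*Fixed models.* Put $\bar w=\omega^2/(3\kappa r_2)$. Coefficient errors in $\mathcal P(\kappa\bar w)$ are at most $\omega^2/3$. For small $\omega$, they preserve the second-order stability conditions $|F_1|<1$ and $1\pm F_0-F_1>0$.

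*Varying models.* With $\eta=r_1/(3\kappa r_2)$, the set $\mathcal P(\bar w)$ contains the two models in which $\omega^2$ is replaced by $(1\pm\eta)\omega^2$. In the coordinates $(y_k,(y_k-y_{k-1})/\omega)$, their matrices are

$$
I+\omega\mathsf H_\pm+O(\omega^2),\qquad\mathsf H_\pm=\begin{bmatrix}0&1\\-(1\pm\eta)&-2\zeta\end{bmatrix}.
$$

Apply the classical quarter-period switching of parametric resonance, with $t_\pm=\pi/(2\sqrt{1\pm\eta})$. At $\zeta=0$, the product $e^{t_-\mathsf H_-}e^{t_+\mathsf H_+}$ has the eigenvalue $-\sqrt{(1+\eta)/(1-\eta)}$. Fix $\zeta>0$ small enough that the spectral radius still exceeds one. The discrete product with $\lfloor t_\pm/\omega\rfloor$ steps of each model converges to this matrix as $\omega\to0$. It is therefore unstable for small $\omega$. ∎

### 4.3 Extrapolation and the additive gain

Both examples below use disturbance-free random binary records on $\mathcal E$.

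*The restriction on $\chi$ in Theorem 6 is needed.* Take $y_{k+1}=-(1-\varepsilon)y_k+(2-\varepsilon)v_k$ with $\varepsilon<1/(4\kappa)$ and $\kappa\bar w\le\varepsilon/4$. Consider the equilibrium $y=v=4\kappa$. Here $X\ge1$, so Proposition 4 gives $\chi\le8\kappa$. It also bounds the sum of the two absolute coefficient errors in $\mathcal P(\kappa\bar w)$ by $2\kappa\bar w$.

Every consistent pole then lies in $[-1+\varepsilon/2,0]$. Fixed-model rollouts at the bound $\kappa\bar w$ deviate from the equilibrium by at most
$$2\kappa\bar w(4\kappa+1/\varepsilon)<4\kappa\bar w/\varepsilon.$$
In contrast, alternating the input coefficient by $\pm\bar w$ stays within $\mathcal P(\bar w)$ and produces deviations approaching $4\kappa\bar w/\varepsilon$. An output limit between these two values admits the pair to $\mathcal S^{\rm fix}(\kappa\bar w)$ and excludes it from $\mathcal S^{\rm inv}(\bar w)$. The choice $\kappa=\kappa_{1/2}$ is allowed, because it grows only polylogarithmically in $1/\varepsilon$ at the shortest permitted record length.

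*The additive gain is not nearly necessary.* Nguyen (2026) requires $q=\|\widehat A\|+\max_M\|A_M-\widehat A\|<1$ for a consistent nominal model. Take $\ell=1$, $F_0=\operatorname{diag}(1-\varepsilon,0)$, and $G_0=\operatorname{diag}(1/\varepsilon,1)$, with $2\varepsilon\le\bar w\le1/6$. Then $\gamma=1$, and Proposition 4 shows that $\mathcal P(\bar w)$ is quadratically contractive.

The models whose second pole is $\pm\bar w$ are consistent. The second term of $q$ is therefore at least $\bar w$ in every induced norm. Since $\bar E_{11}\le\varepsilon$, the row bounds and Gershgorin's theorem, applied to (7), give every consistent nominal an eigenvalue of modulus at least $1-2\varepsilon$. Hence $q\ge1$ over the whole range, however small $\varepsilon$ is.

The quantity justified by Theorem 5 is $\bar q=\max_M\|A_M\|$. The containment and terminal-fiber arguments of Nguyen (2026) use only $\|A_M\|\le q$. The stage and terminal tests of that work, with $\bar q$ in place of $q$, therefore still certify membership in $\mathcal S^{\rm inv}(\bar w)$. From a certified initial pair, a governor using these tests remains safe if it holds its reference whenever no update passes.

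## 5 Conclusion

For stable identifiable plants without prior coefficient restrictions, a sufficiently long random binary record nearly removes the distinction between constant and time-varying model uncertainty in stability certification. A common quadratic Lyapunov function exists whenever fixed-model certification is possible at a larger disturbance bound. The required factor is absolute for energy bounds. For amplitude bounds with independent zero-mean disturbances, its worst-case order is $\sqrt{p\log N}$.

With one further logarithmic factor, the best invariant certificate recovers the fixed-model admissible pairs whose responses do not extrapolate too far. Unbounded losses remain possible through far extrapolation, periodic testing, or the additive splitting of the gain.

## References

Bisoffi, A., De Persis, C., and Tesi, P. (2022). Data-driven control via Petersen's lemma. *Automatica*, 145, 110537.

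Bombois, X., Gevers, M., Scorletti, G., and Anderson, B. D. O. (2001). Robustness analysis tools for an uncertainty set obtained by prediction error identification. *Automatica*, 37, 1629–1636.

Boyd, S. and Doyle, J. (1987). Comparison of peak and RMS gains for discrete-time systems. *Systems & Control Letters*, 9, 1–6.

Byers, R. and Kressner, D. (2004). On the condition of a complex eigenvalue under real perturbations. *BIT Numerical Mathematics*, 44.

Casavola, A., Mosca, E., and Angeli, D. (2000). Robust command governors for constrained linear systems. *IEEE Transactions on Automatic Control*, 45, 2071–2077.

Gilbert, E. G. and Kolmanovsky, I. (1999). Fast reference governors for systems with state and control constraints and disturbance inputs. *International Journal of Robust and Nonlinear Control*, 9, 1117–1141.

Gilbert, E. G. and Tan, K. T. (1991). Linear systems with state and control constraints: the theory and application of maximal output admissible sets. *IEEE Transactions on Automatic Control*, 36, 1008–1020.

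Graham, S. W. and Kolesnik, G. (1991). *Van der Corput's Method of Exponential Sums*. Cambridge University Press.

Hinrichsen, D. and Pritchard, A. J. (2005). *Mathematical Systems Theory I*. Springer.

Huang, H., Camlibel, M. K., and van Waarde, H. J. (2026). A new noise model for data-driven control: generalized Frobenius norm bounds. arXiv:2606.28557.

Khargonekar, P. P., Petersen, I. R., and Zhou, K. (1990). Robust stabilization of uncertain linear systems: quadratic stabilizability and $H^\infty$ control theory. *IEEE Transactions on Automatic Control*, 35, 356–361.

Mehl, C., Mehrmann, V., and Sharma, P. (2017). Stability radii for real linear Hamiltonian systems with perturbed dissipation. *BIT Numerical Mathematics*, 57.

Mullis, C. T. and Roberts, R. A. (1976). The use of second-order information in the approximation of discrete-time linear systems. *IEEE Transactions on Acoustics, Speech, and Signal Processing*, 24, 226–238.

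Nguyen, T. W. (2026). Robust data-driven output-feedback reference governor with quantified model uncertainty. arXiv:2611.21134.

Nikolski, N. (2006). Condition numbers of large matrices, and analytic capacities. *St. Petersburg Mathematical Journal*, 17.

Peregudin, A. and Dinh, N. T. (2026). Minimal experiments for robust stabilization: information, spectral geometry, and duration. arXiv:2610.02187.

Pluymers, B., Rossiter, J. A., Suykens, J. A. K., and De Moor, B. (2005). The efficient computation of polyhedral invariant sets for linear systems with polytopic uncertainty. *American Control Conference*.

Qiu, L., Bernhardsson, B., Rantzer, A., Davison, E. J., Young, P. M., and Doyle, J. C. (1995). A formula for computation of the real stability radius. *Automatica*, 31, 879–890.

Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electronic Communications in Probability*, 18. arXiv:1306.2872.

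van Waarde, H. J., Camlibel, M. K., and Mesbahi, M. (2022). From noisy data to feedback controllers: nonconservative design via a matrix S-lemma. *IEEE Transactions on Automatic Control*, 67, 162–175.

van Waarde, H. J., Eising, J., Camlibel, M. K., and Trentelman, H. L. (2022). A behavioral approach to data-driven control with noisy input-output data. arXiv:2206.08408.

Wang, C. and Angeli, D. (2026). Tube-based robust data-driven predictive control for linear time-invariant systems. arXiv:2604.15252.
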